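\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\IR}{\mathbb R}
\newcommand{\IT}{\mathbb T}
\newcommand{\cost}{\mathsf c}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\lge}{|\log\epsilon|}
\newcommand{\no}[1]{\lVert #1\rVert_{\mathrm o}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Overrelaxed Sinkhorn--Knopp Algorithm from a Cold Start:\\ Acceleration and Stability Threshold}
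\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how fast the overrelaxed Sinkhorn--Knopp algorithm converges from its usual initialization, for the quadratic cost, smooth densities on the torus and a small regularization $\epsilon$. We first prove that, for every fixed parameter $1\le\omega\le 2-A\sqrt{\epsilon\lge}$, the algorithm converges without any safeguard. It follows the same limit trajectory as the Sinkhorn--Knopp algorithm, $\omega/(2-\omega)$ times faster. The number of iterations thus drops from order $1/\epsilon$ to order $\sqrt{\lge/\epsilon}$. We next show that this range is sharp for numerical stability, up to the value of $A$. Closer to $2$, and in particular at the locally optimal parameter, a resonance amplifies errors by more than any power of $1/\epsilon$. Finally, every choice of parameters that makes the Kullback--Leibler Lyapunov function decrease needs $1/\epsilon$ iterations, up to a logarithm. The results hold for continuous measures and on grids.
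\end{abstract}

\section{Introduction}
Entropic regularization \cite{cuturi} turns optimal transport into a matrix scaling problem, which is solved by the Sinkhorn--Knopp (SK) algorithm \cite{sinkhorn}. An accurate transport map requires a small regularization $\epsilon$, and SK then takes a number of iterations of order $1/\epsilon$. The cheapest remedy is to multiply each update of the dual variables by a factor $\omega\in(1,2)$ \cite{pcvs,tcdp}.

Thibault, Chizat, Dossal and Papadakis \cite{tcdp} proved that this method converges if $\omega$ is reduced whenever necessary to make a Lyapunov function decrease. From Young's theory \cite{young} they obtained a square-root gain in the local rate, and they observed large speed-ups for small $\epsilon$. They left open the global speed of convergence and the choice of the parameter. The local analysis cannot settle these questions. The linearization at the solution is accurate only for potentials within distance $\epsilon$ of it, whereas the algorithm starts at distance of order one.

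\subsection{Convergence rates of the Sinkhorn--Knopp algorithm and its accelerations}
For smooth densities, Berman \cite{berman} showed that SK is a discretization with time step $\epsilon$ of a parabolic Monge--Amp\`ere equation \cite{ksw}. Contraction factors $1-\Theta(\epsilon)$ are obtained under log-concavity assumptions in \cite{cdv}, and the time scale $1/\epsilon$ is identified for fixed discrete problems in \cite{wang}.

Much less is known for a fixed $\omega>1$. Lehmann, von Renesse, Sambale and Uschmajew \cite{lehmann} prove global convergence for $\omega<2/(1+\Lambda_K)$, where $\Lambda_K$ is the Birkhoff contraction ratio of the kernel. This bound is exponentially close to $1$ as $\epsilon\to0$. Other algorithms add Nesterov sequences to the scaling steps \cite{alow,guminov,chenxu}. The recent method of Chen and Xu \cite{chenxu}, for instance, has an accelerated local rate and, if restarts are rare, a global $O(k^{-2})$ bound with problem-dependent constants. We know of no earlier result showing that overrelaxation with a fixed parameter improves the order in $\epsilon$ of the total number of iterations.

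\subsection{Overview and contributions}
We answer the two questions of \cite{tcdp} in Berman's setting, which is recalled in Section~\ref{sec:setting}.

Section~\ref{sec:acc} contains the main result, Theorem~\ref{thm:main}. Up to $\omega=2-A\sqrt{\epsilon\lge}$, overrelaxation multiplies the speed of SK by $\omega/(2-\omega)$ along the whole trajectory. At the end of this range, accuracy $\delta$ is reached in $O(\sqrt{\lge/\epsilon}\,\log(1/\delta))$ iterations.

Section~\ref{sec:limits} shows that neither of the two prescriptions of \cite{tcdp} suits the transient phase. The locally optimal parameter lies beyond a stability threshold $2-\omega\asymp\sqrt{\epsilon\lge}$, which is invisible at the fixed point (Theorem~\ref{thm:res}). The Lyapunov safeguard removes the acceleration of this phase, up to a logarithm (Theorem~\ref{thm:safe}).

\begin{remark}
Two classical ideas are used. Garabedian \cite{garabedian} interpreted linear overrelaxation as a damped wave equation. Strang \cite{strang} proved the convergence of nonlinear schemes by combining a very accurate smooth approximate solution with linear stability. Berman's argument relies on the monotonicity of SK, which is lost for $\omega>1$. The main new tool is its replacement, the Lyapunov function of Section~\ref{sec:lyap}.
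\end{remark}

\section{Sinkhorn algorithm on the torus}\label{sec:setting}

\subsection{Overrelaxed iterations}
Let $\IT=\IR^d/\mathbb Z^d$ and $\cost(x,y)=\frac12\operatorname{dist}(x,y)^2$. We fix two smooth positive probability densities $f_1,f_2$ on $\IT$. The reference measure $m$ is either the Lebesgue measure or the uniform probability on the grid of step $1/n$, with $n\ge1/\epsilon$. All estimates are uniform in $n$, and grid functions are identified with step functions. The marginal $\mu_i$ is the probability measure proportional to $f_im$.

A pair of potentials $z=(\alpha,\beta)$ defines the plan
\[
\gamma(z)=(2\pi\epsilon)^{-d/2}e^{(\alpha(x)+\beta(y)-\cost(x,y))/\epsilon}\,m(dx)m(dy).
\]
The regularized optimal plan $\gamma^*=\gamma(z^*)$ is the unique plan of this form with marginals $\mu_1,\mu_2$. With
\[
S_i(\psi)(x)=\epsilon\log\frac{d\mu_i}{dm}(x)-\epsilon\log\Big((2\pi\epsilon)^{-d/2}\int e^{(\psi(y)-\cost(x,y))/\epsilon}m(dy)\Big),
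\]
the overrelaxed algorithm reads
\begin{equation}\label{eq:sor}
\alpha^{k+1}=(1-\omega)\alpha^k+\omega S_1(\beta^k),\qquad
\beta^{k+1}=(1-\omega)\beta^k+\omega S_2(\alpha^{k+1}).
\end{equation}
SK is the case $\omega=1$. A \emph{cold start} means that $\alpha^0$ and $\beta^0$ are constant, as in the usual choice $\gamma^0=e^{-\cost/\epsilon}$.

The iteration is well defined modulo additive constants, and all $C^l$ and Sobolev norms of potentials are taken modulo constants. We set $\no z=\osc\alpha+\osc\beta$, where $\osc=\sup-\inf$ on the support of $m$. A \emph{$\delta$-orbit} is a sequence that satisfies each equation in \eqref{eq:sor} up to an error of oscillation at most $\delta$. The following notation is used throughout:
\[
h=\sqrt\epsilon,\qquad\theta=\omega-1,\qquad\rho=1-\theta^2,\qquad\tau=\frac{\omega\,\epsilon}{2-\omega},\qquad v=\frac\tau h .
\]
For $1\le\omega<2$ we have $v\ge h$, $\rho v=\omega^2h$ and $h^2/\rho=\tau/\omega^2$. The letters $c,C$ denote positive constants independent of $\epsilon,\omega,n,k$.

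\subsection{Parabolic Monge--Amp\`ere flow}
A smooth function $\varphi$ on $\IT$ is \emph{admissible} if $H_\varphi=I-\nabla^2\varphi$ is positive definite. Then $T_\varphi(x)=x-\nabla\varphi(x)$ is a diffeomorphism. By Legendre duality, $\varphi^\cost(y)=\min_x[\cost(x,y)-\varphi(x)]$ is admissible, $T_{\varphi^\cost}=T_\varphi^{-1}$ and $H_{\varphi^\cost}\circ T_\varphi=H_\varphi^{-1}$. Consider the flow
\begin{equation}\label{eq:flow}
\partial_tu_t=\cF(u_t),\quad u_0=0,\qquad \cF(\varphi)=\log f_1-\log f_2\circ T_\varphi-\log\det H_\varphi .
\end{equation}
We use the following known result \cite{ksw,berman}. \emph{Equation \eqref{eq:flow} has a smooth admissible solution for all $t\ge0$. It converges in $C^\infty$, and exponentially fast in the uniform norm, to an admissible $u_\infty$ with $\cF(u_\infty)=0$.} By interpolation, there is $\lambda>0$ such that $u_t-u_\infty$, $\partial_tu_t$ and $\partial_t^2u_t$ are $O(e^{-\lambda t})$ in every $C^l$.

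Since the cofactor matrix of $H_{u_\infty}$ is divergence free, the differential of $\cF$ at $u_\infty$ is
\[
L=f_1^{-1}\operatorname{div}\big(f_1H_{u_\infty}^{-1}\nabla\,\cdot\,\big).
\]
It is self-adjoint in $L^2(f_1dx)$. Let $\lambda_1$ be the smallest positive eigenvalue of $-L$. We decrease $\lambda$ so that $\lambda\le\lambda_1/5$.

\subsection{Difference of two orbits}
Let $P[\psi]$ be the Markov operator with kernel proportional to $e^{(\psi(y)-\cost(x,y))/\epsilon}m(dy)$. The differential of $S_i$ at $\psi$ is $-P[\psi]$. For two $\delta$-orbits, $a_k=\tilde\alpha^k-\alpha^k$ and $b_k=\beta^k-\tilde\beta^k$ therefore satisfy
\begin{equation}\label{eq:lin}
a_{k+1}=-\theta a_k+\omega P_kb_k,\qquad b_{k+1}=-\theta b_k+\omega Q_ka_{k+1},
\end{equation}
up to errors of oscillation $2\delta$. Here $P_k$ and $Q_k$ are the averages of $P[\cdot]$ over the segments $[\beta^k,\tilde\beta^k]$ and $[\alpha^{k+1},\tilde\alpha^{k+1}]$. In particular,
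\begin{equation}\label{eq:crude}
\no{\tilde z^{k+1}-z^{k+1}}\le7\no{\tilde z^k-z^k}+8\delta .
\end{equation}

Let $g_H$ be the centered Gaussian density with covariance $H$. We write $\cO(t)$ for a function of $(x,\zeta)$ bounded by $Cte^{-c|\zeta|^2}$. A Markov operator $P$ is \emph{adapted} to $\varphi$ if
\[
Pb(x)=\int_{\IR^d}b(T_\varphi x+h\zeta)\,\big(g_{H_\varphi(x)}(\zeta)+\cO(h)\big)\,d\zeta .
\]
This property is preserved by averaging $P$, and by changing $\varphi$ by $O(\epsilon)$ in $C^2$.

\begin{lemma}\label{lem:kernel}
Assume that $H_\varphi\ge c_0I$, $\norm\varphi_{C^4}\le C_0$, $\norm{\nabla\chi}_\infty\le C_0$ and $\osc e\le\epsilon^2$. Then $P[\varphi^\cost+\epsilon\chi+e]$ is adapted to $\varphi$, with constants depending only on $d,c_0,C_0$.
\end{lemma}
\begin{proof}
On $\IR^d\times\IR^d$, the function $\Delta(x,y)=\frac12|x-y|^2-\varphi(x)-\varphi^\cost(y)$ is comparable to $|y-T_\varphi x|^2$. If another lift $y'$ of $y$ is at least as close to $x$, then $\Delta(x,y')\le\Delta(x,y)$ and $|y-y'|\ge1$, so $|y-T_\varphi x|\ge c$. We may thus integrate over all lifts, at the price of an error $\cO(e^{-c/\epsilon})$.

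For $y=T_\varphi x+h\zeta$ we have $\Delta/\epsilon\ge c|\zeta|^2$ and $\Delta/\epsilon=\frac12\scal\zeta{H_\varphi(x)^{-1}\zeta}+O(h|\zeta|^3)$. Up to a function of $x$, the terms $\chi$ and $e/\epsilon$ change the exponent by $O(h(1+|\zeta|))$. So does rounding $x$ and $y$ to the grid, since $1/n\le h^2$. It remains to normalize.
\end{proof}

\section{Acceleration of the global convergence rate}\label{sec:acc}

\begin{theorem}\label{thm:main}
There are positive constants $A,C,\kappa,\epsilon_0$, depending only on $f_1$ and $f_2$, with the following property. Let $\epsilon\le\epsilon_0$ and
\begin{equation}\label{eq:range}
1\le\omega\le2-A\sqrt{\epsilon\lge}.
\end{equation}
Then the iterates $z^k$ of \eqref{eq:sor} from a cold start satisfy, for all $k\ge0$:
\begin{enumerate}
\item[(i)] $\no{z^k-z^*}\le C\exp\big(-\kappa\,\frac{\omega}{2-\omega}\,\epsilon k\big)$;
\item[(ii)] $\no{z^k-(u_{k\tau},u_{k\tau}^\cost)}\le C\sqrt\epsilon/(2-\omega)$;
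\item[(iii)] $\no{\tilde z^k-z^k}\le\epsilon^{-C}\delta$ for every $\delta$-orbit $\tilde z$ with a cold start and $\delta\le\epsilon^C$.
\end{enumerate}
\end{theorem}

The bound in (ii) tends to zero uniformly in the range \eqref{eq:range}. Hence $\omega/(2-\omega)$ is the exact speed ratio with SK along the limit trajectory. If $f_1\ne f_2$, the number of iterations needed for a small fixed accuracy is of order exactly $(2-\omega)/\epsilon$.

\begin{remark}
The plans converge too. Set $r_k=\epsilon\sup|\log(d\gamma(z^k)/d\gamma^*)|$. Then \eqref{eq:lin} gives $r_{k+1}\le\theta^2r_k+2\no{z^k-z^*}+2\no{z^{k+1}-z^*}$.
\end{remark}

We first build a smooth $O(h^N)$-orbit for any $N$. We then show that the true iterates follow it until they enter the region of local convergence.

\subsection{Reduction to a damped wave equation}
A \emph{local operator} is a smooth function of $x\in\IT$, of $(h,\omega)\in[0,1]\times[1,2]$, and of finitely many derivatives of order at least one of its arguments at $x$, defined where $H_\varphi>0$. We write $|\xi|_\varphi^2=\scal\xi{H_\varphi^{-1}\xi}$.

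\begin{lemma}\label{lem:formal}
For each $N\ge4$ there are local operators $B$ and $R$ such that the quantities
\[
\Sigma(\varphi)=\varphi^\cost+\epsilon B(\varphi)\circ T_\varphi^{-1},\qquad
G(\varphi,p)=\omega^2\cF(\varphi)-\tfrac{\theta^3}2|\nabla p|_\varphi^2+hR(\varphi,p)
\]
and $p^+=\theta^2p+hG(\varphi,p)$ satisfy, up to errors of oscillation $O(h^N)$,
\begin{equation}\label{eq:formal}
S_1(\Sigma(\varphi))=\varphi,\qquad
\Sigma\big(\varphi+\tfrac h\omega p^+\big)+\theta\,\Sigma\big(\varphi-\tfrac{\theta h}\omega p\big)=\omega S_2(\varphi),\qquad
\Sigma(\epsilon\log f_1)=0 .
\end{equation}
For some $r=r(N)\ge6$, the operators have order less than $r$, and the errors are uniform when $H_\varphi^{-1}$ is bounded and $\varphi,p$ are bounded in $C^r$. Moreover, $B$ and $R$ are truncations of power series in $h$ that do not depend on $N$.
\end{lemma}
\begin{proof}
Laplace's method \cite[Theorem 7.7.5]{hormander} gives, to any order,
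\begin{equation}\label{eq:laplace}
S_i(\varphi+\epsilon\chi)\circ T_\varphi\sim\varphi^\cost\circ T_\varphi+\epsilon\big(\log f_i\circ T_\varphi+\tfrac12\log\det H_\varphi-\chi\big)+\sum_{j\ge2}\epsilon^jL_{i,j}(\varphi,\chi),
\end{equation}
with local coefficients. The same expansion holds on the grid. Indeed, in the variable $\zeta$ of Lemma~\ref{lem:kernel}, the integrand and its derivatives are $\cO(1)$ and the mesh is at most $h$. By Poisson summation, the quadrature error is smaller than any prescribed power of $h$.

The derivatives of $\varphi^\cost$ and of $B\circ T_\varphi^{-1}$ at $T_\varphi x$ are local operators in $(\varphi,B)$. Applying \eqref{eq:laplace} to these two functions gives
\[
S_1(\Sigma(\varphi))\sim\varphi+\epsilon(B_0-B)+\sum_{j\ge2}\epsilon^jL_j(\varphi,B),\qquad B_0=\log f_1-\tfrac12\log\det H_\varphi .
\]
The first identity thus determines $B=B_0+\epsilon B_1+\cdots$ term by term.

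By the implicit function theorem, $\Sigma(\varphi+hq)\circ T_\varphi$ has a Taylor expansion
\[
\varphi^\cost\circ T_\varphi-hq+h^2\big(B_0-\tfrac12|\nabla q|_\varphi^2\big)+\cdots,
\]
whose further coefficients are local in $(\varphi,q)$. After composition with $T_\varphi$, the second identity becomes
\[
p^+=\theta^2p+h\omega^2\cF(\varphi)-\frac h{2\omega}\big(|\nabla p^+|_\varphi^2+\theta^3|\nabla p|_\varphi^2\big)+\sum_{j\ge2}h^jL'_j(\varphi,p,p^+).
\]
This determines $p^+$ term by term, and $(\theta^4+\theta^3)/\omega=\theta^3$. We truncate both series at order $N$.

Finally, $\Sigma(\epsilon\log f_1)\sim\sum_{j\ge1}\epsilon^j\chi_j$ for fixed smooth functions $\chi_j$, and $S_1(0)=\epsilon\log f_1$ modulo constants. Let $\chi_j$ be the first nonconstant coefficient. The mean value formula and Lemma~\ref{lem:kernel} give $S_1(\Sigma(\epsilon\log f_1))=\epsilon\log f_1-\epsilon^j\chi_j+o(\epsilon^j)$. The first identity then forces $2j\ge N$.
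\end{proof}

If $p$ stands for $(\alpha^k-\alpha^{k-1})/h$, the relation $p^+=\theta^2p+hG$ is a nonlinear wave equation with time step $h$ and friction $\rho/h$. It loses derivatives at each step, so we solve it with a frequency cutoff.

\subsection{Smooth approximate orbit}
The second regime below will be used in Section~\ref{sec:res}. In this proposition, constants may depend on $N$.

\begin{proposition}\label{prop:orbit}
Fix $N\ge4$, let $1\le\omega\le2$, and consider one of the regimes
\[
\text{\rm(I)}\quad v\le2\lge^{-1/2},\ \ k\ge0;\qquad\qquad\text{\rm(II)}\quad 0\le k\le k_\epsilon,\ \text{ where }hk_\epsilon\to0 .
\]
For $\epsilon$ small, there are smooth functions $\varphi_k,p_k$ with $\varphi_0=0$ and, in $C^r$,
\begin{equation}\label{eq:rec}
\varphi_{k+1}=\varphi_k+hp_k,\quad p_0=\omega h\log f_1+O(h^{N+1}),\quad p_k=\theta^2p_{k-1}+hG(\varphi_k,p_{k-1})+O(h^{N+1}).
\end{equation}
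The sequence $\hat z^k=(\varphi_k,\Sigma(\varphi_k+hp_k/\omega))$ is an $O(h^N)$-orbit, and $\no{\hat z^0}=O(h^N)$.

In regime {\rm(II)}, $(\varphi_k,p_k)\to0$ in $C^{2r}$, uniformly in $k$ and $\omega$. In regime {\rm(I)}, there is $\varphi_\infty=u_\infty+O(h)$ such that the constant sequence $\hat z^\infty=(\varphi_\infty,\Sigma(\varphi_\infty))$ is an $O(h^N)$-orbit and
\begin{equation}\label{eq:close}
\norm{\varphi_k-\varphi_\infty-(u_{k\tau}-u_\infty)}_{C^{2r}}+\norm{p_k}_{C^{2r}}\le C(ve^{-\lambda k\tau}+h^N).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: truncation.} We represent functions modulo constants by zero-mean functions in $L^2(f_1dx)$, with the Sobolev norms $\norm\varphi_l=\norm{(-L)^{l/2}\varphi}_{L^2(f_1dx)}$. Let $\Lambda=h^{-1/r}$, and let $J$ be the spectral projector of $-L$ on $(0,\Lambda^2]$. Then
\[
\norm{J\varphi}_{l+j}\le\Lambda^j\norm\varphi_l,\qquad\norm{(I-J)\varphi}_l\le\Lambda^{-j}\norm\varphi_{l+j},\qquad h\Lambda^2\le h\Lambda^r=1 .
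\]
Define
\[
\varphi_0=0,\quad p_0=\omega hJ\log f_1,\quad\varphi_{k+1}=\varphi_k+hp_k,\quad p_k=\theta^2p_{k-1}+hJG(\varphi_k,p_{k-1}).
\]
Fix an even integer $s\ge r(N+2)+2d+4$. As long as $H_{\varphi_k}^{-1}$, $\norm{\varphi_k}_s$ and $\norm{p_{k-1}}_s$ are bounded, we have $\norm{(I-J)G}_{C^r}\le C\Lambda^{-rN}=Ch^N$, which is \eqref{eq:rec}. On such bounded sets $\Sigma$ is Lipschitz from $C^r$ to $C^0$. Since $\varphi_{k-1}+hp_{k-1}/\omega=\varphi_k-\theta hp_{k-1}/\omega$, the claims on $\hat z^k$ follow from \eqref{eq:formal}. It remains to prove the bounds.

\emph{Step 2: reference trajectory.} The operator $L$ is invertible modulo constants. Solving term by term, we find $\varphi_\infty=u_\infty+\sum_{j=1}^Nh^j\chi_j$ with $G(\varphi_\infty,0)=O(h^N)$ in every $C^l$, modulo constants. By \eqref{eq:formal}, $\hat z^\infty$ is an $O(h^N)$-orbit. Set $\bar u_k=J(u_{k\tau}-u_\infty+\varphi_\infty)$ in regime (I), and $\bar u_k=0$ in regime (II). Let
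\[
\bar p_k=(\bar u_{k+1}-\bar u_k)/h,\qquad e_k=JG(\bar u_k,\bar p_{k-1})-(\bar p_k-\theta^2\bar p_{k-1})/h .
\]
Then $\norm{e_k}_s\le C\delta_k$, where $\delta_k=1$ in regime (II) and $\delta_k=ve^{-\lambda k\tau}+h^N$ in regime (I). To check the latter, put $t=k\tau$. Then $\bar p_k=O(ve^{-\lambda t})$ and
\[
(\bar p_k-\theta^2\bar p_{k-1})/h=\rho\bar p_k/h+\theta^2(\bar p_k-\bar p_{k-1})/h=\omega^2J\cF(u_t)+O(v^2e^{-\lambda t}).
\]
Moreover, the map $u\mapsto G(u-u_\infty+\varphi_\infty,0)-\omega^2\cF(u)$ is $O(h^N)$ at $u_\infty$ and has differential $O(h)$. Removing $J$ from $\bar u_k$ costs $O(h^N)$.

The differences $w_k=\varphi_k-\bar u_k$ and $q_k=p_k-\bar p_k$ lie in the range of $J$ and satisfy
\[
w_{k+1}=w_k+hq_k,\quad q_k=\theta^2q_{k-1}+hZ_k,\quad Z_k=J[G(\varphi_k,p_{k-1})-G(\bar u_k,\bar p_{k-1})]+e_k .
\]
Put $X_k=\norm{w_k}_{s+1}+\norm{q_{k-1}}_s$ and $Y_k=\norm{q_k}_s+\norm{q_{k-1}}_s$. Then $X_1\le Cv$ in regime (I) and $X_1\le Ch$ in regime (II). We argue by induction, assuming $X_j\le\delta_*$ for $j\le k$, with $\delta_*$ a small constant.

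\emph{Step 3: energy.} Let $\cD=(-L)^{s/2}$, a differential operator of order $s$. We claim that
\begin{equation}\label{eq:para}
\cD Z_k=J\big[M_k:\nabla^2\cD w_k-\theta^3\mathbf b_k\cdot\nabla\cD q_{k-1}\big]+O_{L^2}(X_k+\delta_k),
\end{equation}
where $\mathbf b_k=H_{\varphi_k}^{-1}\nabla p_{k-1}$ and $M_k=\omega^2H_{\varphi_k}^{-1}-\frac{\theta^3}2\mathbf b_k\otimes\mathbf b_k$. By Moser's inequalities \cite[Chapter 13]{taylor}, the term $hR$ contributes $O(h\Lambda^rX_k)=O(X_k)$. The rest of the difference of the two values of $G$ has the form $\Phi(x,U)$, with $U=(\nabla w_k,\nabla^2w_k,\nabla q_{k-1})$ and $\Phi(x,0)=0$. In $\cD\Phi-\partial_U\Phi\,\cD U$, no factor $U$ carries more than $s-1$ derivatives, and at most one carries more than $s/2$. This expression is thus $O_{L^2}(\norm U_{H^{s-1}})=O_{L^2}(X_k)$. So are $\cD\nabla w_k$ and the commutators of $\cD$ with the derivatives in $U$. This proves \eqref{eq:para}. In particular $\norm{Z_k}_s\le C(\Lambda X_k+\delta_k)$ and $X_{k+1}\le X_k+Ch\Lambda(X_k+\delta_k)$.

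The matrix $M_k$ is uniformly positive, so
\[
E_k=\norm{q_{k-1}}_s^2+\int\scal{M_k\nabla\cD w_k}{\nabla\cD w_k}f_1\,dx\asymp X_k^2 .
\]
Taking the scalar product of the equation for $q_k$ with $q_k$ gives
\[
\norm{q_k}_s^2-\norm{q_{k-1}}_s^2+\tfrac\rho2Y_k^2\le2h\scal{Z_k}{q_k}_s .
\]
We insert \eqref{eq:para}. In the $M_k$ term we integrate by parts and use $hq_k=w_{k+1}-w_k$. This gives the decrease of the second part of $E_k$, with $M_k$ frozen, plus $O(hX_kY_k+h^2\Lambda^2\norm{q_k}_s^2)$. In the $\mathbf b_k$ term we write $q_k=\theta^2q_{k-1}+hZ_k$. The first part is $O(h\norm{q_{k-1}}_s^2)$ after integration by parts, and the second is $O(h^2\Lambda Y_k\norm{Z_k}_s)$. Therefore
\begin{equation}\label{eq:energy}
E_{k+1}-E_k+\tfrac\rho2Y_k^2\le Ch(X_k+\delta_k)Y_k+C\norm{M_{k+1}-M_k}_\infty X_{k+1}^2 .
\end{equation}
Summing \eqref{eq:rec} gives $\rho\norm{p_j}_{C^2}\le Ch$ for $j\le k$, whence $\norm{p_k-p_{k-1}}_{C^2}\le Ch$. It follows that
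\[
\norm{M_{k+1}-M_k}_\infty\le Ch(\norm{p_k}_{C^2}+\norm{p_{k-1}}_{C^2}).
\]
In regime (II), \eqref{eq:energy} now gives $E_{k+1}\le E_k+Ch$. Thus $X_{k+1}^2\le Ch(k+1)\to0$, which closes the induction.

\emph{Step 4: decay in regime {\rm(I)}.} Here $\norm{M_{k+1}-M_k}_\infty\le C\tau$. For $l\in\{0,s\}$, set
\[
I^l_k=\norm{w_k}_l^2+2\theta^2\omega^{-2}v\scal{w_k}{q_{k-1}}_l .
\]
Direct expansion gives $\omega^2(I^l_{k+1}-I^l_k)=2\tau\scal{w_k}{Z_k}_l+\tau(1+\theta^2)\norm{q_k}_l^2$. With $\eta_k=e^{-\lambda k\tau}+h+\delta_*$, the mean value formula gives $Z_k=\omega^2Lw_k+O_{L^2}(\eta_kX_k+Y_k+\delta_k)$. We use this for $l=0$, and \eqref{eq:para} with interpolation for $l=s$. Together with \eqref{eq:energy} and $\rho/\tau\ge v^{-2}$, Young's inequality yields
\begin{align*}
(E_{k+1}-E_k)/\tau&\le-Y_k^2/(4v^2)+C(X_k^2+\delta_k^2),\\
(I^s_{k+1}-I^s_k)/\tau&\le-c\norm{w_k}_{s+1}^2+C(\norm{w_k}_0^2+Y_k^2+\delta_k^2),\\
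(I^0_{k+1}-I^0_k)/\tau&\le-\tfrac32\lambda_1\norm{w_k}_0^2+C(\eta_k^2X_k^2+Y_k^2+\delta_k^2).
\end{align*}
Let $V_k=E_k+K_1I_k^s+K_2I_k^0$. Choose $K_1$ large, then $K_2$ large, and then $\epsilon$ so small that the first line absorbs all the terms in $Y_k^2$. Interpolating $\norm{w_k}_s$ between $\norm{w_k}_0$ and $\norm{w_k}_{s+1}$, we obtain $V_k\asymp X_k^2$ and
\[
V_{k+1}\le(1-\lambda_1\tau+C\tau\eta_k^2)V_k+C\tau\delta_k^2 .
\]
The constant does not grow when $\delta_*$ decreases, so we may assume $C\eta_k^2\le\lambda_1/2+C'e^{-2\lambda k\tau}$. Since $2\lambda<\lambda_1/2$, Gronwall's lemma gives $X_{k+1}\le C\delta_{k+1}$. This tends to zero with $\epsilon$, which closes the induction and proves \eqref{eq:close}.
\end{proof}

The order $N$ will be chosen last, so we need bounds that do not depend on it. For $t\in[k,k+1]$, let $\varphi_t=\varphi_k+(t-k)hp_k$.

\begin{lemma}\label{lem:uniform}
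In regime {\rm(I)}, once $\epsilon$ is small enough in terms of $N$,
\[
H_{\varphi_k}\ge c_0I,\quad\norm{\varphi_k}_{C^4}\le C_0,\quad\norm{p_k}_{C^4}\le C_0v,\quad\norm{p_{k+1}-p_k}_{C^4}\le C_0(\tau+h\theta^{2k}).
\]
As long as two $\delta$-orbits stay within $\epsilon^2$ of $\hat z$, the operators $P_k$ and $Q_k$ in \eqref{eq:lin} are adapted to $\varphi_{k+1/2}$ and $\varphi_{k+1}^\cost$ respectively. All these constants are independent of $N$.
\end{lemma}
\begin{proof}
By \eqref{eq:close}, $(\varphi_k,p_k)-(u_{k\tau},0)\to0$ in $C^{2r}$, uniformly in $k$. This gives the first two bounds. It also bounds $B$, $R$ and $G$ in $C^6$ independently of $N$, since their values at $h=0$ do not depend on $N$. Summing \eqref{eq:rec} gives $\norm{p_k}_{C^6}\le Ch/\rho\le Cv$.

As $hv^2+h^2\le2\tau$, we get $p_k=\theta^2p_{k-1}+\rho v\cF(\varphi_k)+O(\tau)$ in $C^4$. Hence $e_k'=p_k-v\cF(\varphi_k)$ satisfies $e_k'=\theta^2e'_{k-1}+O(\tau)$, and $e_k'=O(v\theta^{2k}+\tau/\rho)$. The fourth bound follows from $p_{k+1}-p_k=-\rho e_k'+O(\tau)$.

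The last claim is Lemma~\ref{lem:kernel}, because $\varphi_{k+1/\omega}-\varphi_{k+1/2}=O(h(2-\omega)v)=O(\epsilon)$.
\end{proof}

\subsection{Lyapunov function}\label{sec:lyap}
Near the solution, the natural Lyapunov function for \eqref{eq:lin} is $\iint(a(x)-b(y))^2d\gamma$. During the transient phase, the kernels move at each step by a fraction $v$ of their width. This changes that function by a relative amount $O(v)$, whereas we can only afford $O(\tau)=O(hv)$. We therefore replace $\gamma$ by a signed kernel that itself obeys the overrelaxed recursion. This is the only place where the logarithm in \eqref{eq:range} is needed. Set $\nu=d+3$.

\begin{proposition}\label{prop:stab}
There are $A\ge1$ and $C_1$, independent of $N$, such that the following holds under \eqref{eq:range} for $\epsilon$ small. If two $\delta$-orbits start within $\delta$ of each other and stay within $\epsilon^2$ of $\hat z$ up to step $k$, then
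\[
\no{\tilde z^k-z^k}\le\epsilon^{-\nu}e^{C_1k\tau}\delta .
\]
\end{proposition}

\begin{proof}
The constants below depend only on those of Lemma~\ref{lem:uniform}. Note that $v\le2/(A\lge^{1/2})$.

\emph{Step 1: the signed kernel.} For $|\sigma|\le C_0v$, let $U_\sigma g=g(\cdot-\sigma)$. With $i_0=\lceil\lge\rceil$, set
\[
\Psi(H,\sigma,\cdot)=\sum_{i=0}^{i_0-1}\Big(\frac{1-U_\sigma}2\Big)^ig_H .
\]
This is a truncated Euler transform of the alternating series for $2(1+U_\sigma)^{-1}g_H$. Cauchy's estimate on a complex disc of radius $\sqrt i$ gives $|(\sigma\cdot\nabla)^ig_H|\le C(C|\sigma|\sqrt i)^ie^{-c|\zeta|^2}$. The function $(1-U_\sigma)^ig_H$ is an average of translates of this derivative by at most $i|\sigma|$. Since $|\sigma|\sqrt{i_0}\le C/A$, these translations cost a factor $e^{Ci}$, and
\[
(1-U_\sigma)^ig_H=\cO\big((C/A)^i\big),\qquad i\le i_0 .
\]
The same bound holds for the first derivatives in $H$ and $\zeta$. The derivative in $\sigma$ is $i(1-U_\sigma)^{i-1}U_\sigma\nabla g_H$. For $A$ large, $\Psi$ and its first derivatives are thus $\cO(1)$, and
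\begin{equation}\label{eq:psi}
\int\Psi\,d\zeta=1,\qquad\Psi=g_H+\cO(v),\qquad(1+U_\sigma)\Psi=2g_H-2\Big(\frac{1-U_\sigma}2\Big)^{i_0}g_H=2g_H+\cO(\epsilon).
\end{equation}

We index half-steps by $j\in\frac12\mathbb N$, so that $j=k+\frac12$ computes $a_{k+1}$ and $j=k+1$ computes $b_{k+1}$. Write $j^-=j-\frac12$, $T_j=T_{\varphi_j}$ and $H_j=H_{\varphi_j}$. Let $\sigma_j=(T_{j^-}-T_j)/h=\frac12\nabla p_{\lceil j\rceil-1}$, with $\sigma_0=\sigma_{1/2}$. The Lyapunov function is
\[
\cE_j(a,b)=\int_\IT\int_{\IR^d}\big(a(x)-b(T_jx+h\zeta)\big)^2\,\Psi_j(x,\zeta)\,d\zeta\,dx,\qquad\Psi_j(x,\zeta)=\Psi(H_j(x),\sigma_j(x),\zeta).
\]
Put $\tau_j=\tau+\norm{\sigma_j-\sigma_{j^-}}_\infty$. By Lemma~\ref{lem:uniform},
\begin{equation}\label{eq:slow}
\Psi_j-\Psi_{j^-}=\cO(\tau_j),\qquad\nabla_x\Psi_j=\cO(1),\qquad\tau_j\le Ch,\qquad\sum_{j\le k}\tau_j\le C(1+k\tau).
\end{equation}
In the coordinates $y=T_jx+h\zeta$, the kernel of $\cE_{j^-}$ is $\Psi_j^-=U_{\sigma_j}\Psi_{j^-}$. Since $(2-\omega)v=\omega h$, relations \eqref{eq:psi} and \eqref{eq:slow} give the key identity
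\begin{equation}\label{eq:key}
\Psi_j+\theta\Psi_j^--\omega g_{H_j}=(\Psi_j+\Psi_j^--2g_{H_j})+(2-\omega)(g_{H_j}-\Psi_j^-)=\cO(h).
\end{equation}

\emph{Step 2: coercivity.} Let $\cE_j^0$ be defined like $\cE_j$, with the kernel $\mathbf 1_{|\zeta|\le1}$. Let
\[
D(b)=\int_{|\zeta|\le1}\norm{b(\cdot+h\zeta)-b}_{L^2}^2\,d\zeta\asymp\sum_{\xi\in\mathbb Z^d}\min(1,h^2|\xi|^2)\,|\hat b(\xi)|^2 .
\]
The Fourier expression shows that $\epsilon\Var b\le CD(b)$ and $\norm{b(\cdot+h\zeta)-b}_{L^2}^2\le C(1+|\zeta|^2)D(b)$. Comparing $b(T_jx+h\zeta)$ and $b(T_jx+h\zeta')$ with $a(x)$ for $|\zeta|,|\zeta'|\le1$ gives $D(b)\le C\cE_j^0$. By the triangle inequality, the integral of $(a(x)-b(T_jx+h\zeta))^2$ against any kernel $\cO(t)$ is then at most $Ct\,\cE_j^0$.

Since $\Psi_j=g_{H_j}+\cO(v)$ and $v\to0$, we conclude that $\cE_j\asymp\cE_j^0\asymp\cE_{j^-}$. In particular $\cE_j^{1/2}$ is a seminorm. As $|x-T_j^{-1}y|\asymp|y-T_jx|$, the roles of $a$ and $b$ can be exchanged, and
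\begin{equation}\label{eq:coerc}
\epsilon(\Var a+\Var b)\le C\big(D(a)+D(b)\big)\le C\cE_j(a,b).
\end{equation}

\emph{Step 3: update of $a$.} Let $a'=-\theta a+\omega Pb$, with $P$ adapted to $\varphi_j$. Let $K^+b(x)$ and $K^-b(x)$ be the means of $b(T_jx+h\zeta)$ under $\Psi_j$ and $\Psi_j^-$. The decomposition into mean and variance holds for signed kernels of mass one, and gives
\[
\cE_j(a',b)=\norm{a'-K^+b}_{L^2}^2+W_j(b),\qquad\cE_{j^-}(a,b)=\norm{a-K^-b}_{L^2}^2+W_{j^-}(b),
\]
where
\[
W_j(b)=\frac12\iiint\big(b(y+h\zeta)-b(y+h\zeta')\big)^2\,\frac{\Psi_j(x,\zeta)\Psi_j(x,\zeta')}{\det H_j(x)}\Big|_{x=T_j^{-1}y}\,d\zeta\,d\zeta'\,dy .
\]
We have $T_j^{-1}-T_{j^-}^{-1}=O(\tau)$ and $H_j-H_{j^-}=O(\tau)$. By \eqref{eq:slow}, the weights in $W_j$ and $W_{j^-}$ thus differ by at most $C\tau_je^{-c|\zeta|^2-c|\zeta'|^2}$. Hence $|W_j(b)-W_{j^-}(b)|\le C\tau_jD(b)$. Next,
\[
a'-K^+b=-\theta(a-K^-b)+(\omega P-K^+-\theta K^-)b .
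\]
The last operator vanishes on constants, and its kernel is $\cO(h)$ by \eqref{eq:key}. Subtracting $a(x)$ under the integral, we see that this term has $L^2$ norm at most $Ch\,\cE_{j^-}(a,b)^{1/2}$. We now use $(\theta t_1+t_2)^2\le t_1^2+t_2^2/\rho$ and $h^2/\rho\le\tau$. This yields
\begin{equation}\label{eq:step}
\cE_j(a',b)\le(1+C\tau_j)\,\cE_{j^-}(a,b).
\end{equation}

\emph{Step 4: update of $b$.} We describe the same pairs $(x,y)$ by $x=T_j^{-1}y+h\zeta'$. Then $dx\,d\zeta=dy\,d\zeta'$ and
\[
\zeta=-\Big(\int_0^1H_j(T_j^{-1}y+th\zeta')\,dt\Big)\zeta' .
\]
By this formula, the kernels $\Psi'_j(y,\zeta')=\Psi_j(x,\zeta)$ are $\cO(1)$ and satisfy \eqref{eq:slow} in the variables $(y,\zeta')$. With $H=H_j(T_j^{-1}y)$, their masses satisfy $m_j(y)=1/\det H+O(h)$ and $m_j-m_{j^-}=O(\tau_j)$. Moreover, $g_{H_j(x)}(\zeta)=m_j(y)g_{H^{-1}}(\zeta')+\cO(h)$.

Relation \eqref{eq:key} is an identity between functions of $(x,y)$. After each kernel is divided by its mass, it holds with $g_{H^{-1}}(\zeta')$ in place of $g_{H_j}(\zeta)$. This is the Gaussian of an operator $Q$ adapted to $\varphi_j^\cost$. Step 3 then applies with the two variables exchanged and with norms in $L^2(m_jdy)$. Passing from $m_{j^-}$ to $m_j$ costs another factor $1+C\tau_j$. Thus \eqref{eq:step} also holds for the update of $b$.

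\emph{Step 5: conclusion.} After adding constants to $a_k$ and $b_k$, the initial data and the errors in \eqref{eq:lin} are $O(\delta)$ in the uniform norm. Along the orbit, $\cE_j^{1/2}\le(1+C\tau_j)\cE_{j^-}^{1/2}+C\delta$. For $j\le k$ we deduce $\cE_j^{1/2}\le C(k+1)e^{Ck\tau}\delta\le Ch^{-2}e^{C_1k\tau}\delta$. An adapted operator satisfies $\osc Pb\le Ch^{-d/2}(\Var b)^{1/2}$. We insert this and \eqref{eq:coerc} in \eqref{eq:lin}, and use $\sum_i\theta^i\le1/h$. The result is $\osc a_k+\osc b_k\le Ch^{-d/2-4}e^{C_1k\tau}\delta$.
\end{proof}

\subsection{Local convergence and proof of the theorem}
The next lemma is a quantitative form of the local analysis of \cite{young,tcdp}.

\begin{lemma}\label{lem:local}
There is $\kappa_1>0$ such that, under \eqref{eq:range} and for $\epsilon$ small, two $\delta$-orbits that stay within $\epsilon^{\nu+3}$ of $\hat z^\infty$ from step $k_1$ to step $k$ satisfy
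\[
\no{\tilde z^k-z^k}\le\epsilon^{-\nu}e^{-\kappa_1(k-k_1)\tau}\no{\tilde z^{k_1}-z^{k_1}}+\epsilon^{-\nu-2}\delta .
\]
\end{lemma}
\begin{proof}
Let $\pi$ be the probability measure proportional to $\gamma(\hat z^\infty)$. Its marginals are $\pi_i=(1+O(h^{N-2}))\mu_i$. Its conditional expectations $P=P[\Sigma(\varphi_\infty)]$ and $Q=P[\varphi_\infty]$ are adjoint to each other, and adapted by Lemma~\ref{lem:kernel}. If $b$ has zero mean under $\pi_2$, Step 2 above gives
\[
\norm b_{L^2(\pi_2)}^2-\norm{Pb}_{L^2(\pi_1)}^2=\iint(Pb(x)-b(y))^2d\pi\ge cD(b)\ge c\epsilon\norm b_{L^2(\pi_2)}^2 .
\]
The nontrivial singular values $\varsigma$ of $P$ thus satisfy $1-\varsigma^2\ge c\epsilon$.

Consider \eqref{eq:lin} with the operators $P$ and $Q$. It acts by $-\theta$ on their null spaces. On a pair of singular vectors, it acts by a bounded $2\times2$ matrix with trace $\omega^2\varsigma^2-2\theta$ and determinant $\theta^2$. Either both eigenvalues have modulus $\theta$, or they satisfy $\theta^2\le t_2\le t_1<1$ and $(1-t_1)(1-t_2)=\omega^2(1-\varsigma^2)$. In the latter case $1-t_1\ge c\,\omega^2\epsilon/\rho=c\tau$. Since $\tau/(1-\theta)=v^2/\omega\to0$, the $k$-th power of the matrix has norm at most $C(k+1)e^{-ck\tau}$ in both cases.

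Passing to oscillations as in Step 5, the $k$-step propagator has norm at most $\epsilon^{-\nu}e^{-2\kappa_1k\tau}$ for $\no\cdot$. The actual operators $P_k,Q_k$ differ from $P,Q$ by $O(\epsilon^{\nu+2})$ in total variation. By Duhamel's formula and Gronwall's lemma, this changes the rate per step by $O(\epsilon^2)=o(\tau)$, and the errors contribute $O(\epsilon^{-\nu}\delta/\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $A$ and $C_1$ from Proposition~\ref{prop:stab}. Let $C_2=(2\nu+7)/\lambda$ and $k_1=\lceil C_2\lge/\tau\rceil$. Up to step $k_1$, the amplification factor in that proposition is at most $\epsilon^{-C_3}$, where $C_3=\nu+C_1C_2+1$ does not depend on $N$. We now fix $N\ge2(C_3+2\nu+7)$.

Let $\tilde z$ be a $\delta$-orbit with a cold start and $\delta\le h^N$. We apply Proposition~\ref{prop:stab} to $\tilde z$ and $\hat z$. Its hypothesis propagates by induction thanks to \eqref{eq:crude}, and
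\begin{equation}\label{eq:shadow}
\no{\tilde z^k-\hat z^k}\le C\epsilon^{2\nu+7},\qquad k\le k_1 .
\end{equation}
By \eqref{eq:close}, $\no{\hat z^k-\hat z^\infty}\le C(e^{-\lambda k\tau}+h^N)$, which is $O(\epsilon^{2\nu+7})$ at step $k_1$. In the same way, Lemma~\ref{lem:local} applied to $\tilde z$ and $\hat z^\infty$ gives
\begin{equation}\label{eq:trap}
\no{\tilde z^k-\hat z^\infty}\le\epsilon^{\nu+4},\qquad k\ge k_1 .
\end{equation}

Both bounds hold for the exact orbit $z$. Lemma~\ref{lem:local}, applied to $(z^k)$ and $(z^{k+1})$, shows that $z^k$ converges modulo constants. The limit is a fixed point modulo constants. Its normalized plan therefore has marginals $\mu_1,\mu_2$, and the limit is $z^*$. Applying the lemma to $z$ and $z^*$ gives $\no{z^k-z^*}\le\epsilon e^{-\kappa_1(k-k_1)\tau}$ for $k\ge k_1$. For $k\le k_1$ we have $\no{z^k-z^*}\le C(e^{-\lambda k\tau}+\epsilon)$. This proves (i) with $\kappa=\min(\lambda,\kappa_1,1/C_2)$.

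Assertion (ii) follows from \eqref{eq:close}, \eqref{eq:shadow} and \eqref{eq:trap}, since the $\cost$-transform is $1$-Lipschitz in the uniform norm. For (iii), the bounds \eqref{eq:shadow} and \eqref{eq:trap} allow us to apply Proposition~\ref{prop:stab} and then Lemma~\ref{lem:local} to the pair $\tilde z,z$.
\end{proof}

\section{Choice of the overrelaxation parameter}\label{sec:limits}
In this section we assume that $f_1\neq f_2$.

\subsection{Resonance}\label{sec:res}
By Theorem~\ref{thm:main}(iii), errors are amplified at most polynomially in the range \eqref{eq:range}. This fails for every pair of distinct densities when $A$ is replaced by a small constant.

\begin{theorem}\label{thm:res}
There is $A'>0$, depending only on $f_1$ and $f_2$, with the following property. For every $N$, every $\epsilon$ small enough and every
\[
2-A'\sqrt{\epsilon\lge}\le\omega\le2,
\]
some $\epsilon^N$-orbit $\tilde z$ with a cold start satisfies $\no{\tilde z^k-z^k}\ge\epsilon^3/4$ at a step $k\le\epsilon^{-1/2}$.
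\end{theorem}

\begin{remark}
This range contains the locally optimal parameter $2/(1+\sqrt\eta)$ of \cite{tcdp}, where $1-\eta$ is the local rate of SK. Indeed, $\eta$ is the infimum of $\mathbb E\Var(b(y)\mid x)/\Var b(y)$ under $\gamma^*$. By \eqref{eq:trap} and Lemma~\ref{lem:kernel}, a fixed smooth test function gives $\eta\le C\epsilon$.
\end{remark}

The unstable mode is an oscillation whose wavelength equals the displacement of the transport map in one iteration.

\begin{proof}
Assume $N\ge4$. Set $\iota=1/(20d+40)$, $K=\lceil\epsilon^{-2\iota}\rceil$ and $k_0=\lceil1/(A'h\lge^{1/2})\rceil$. Since $h(k_0+K)\to0$, regime (II) of Proposition~\ref{prop:orbit}, at order $2N$, provides an $O(\epsilon^N)$-orbit $\hat z$ up to step $k_0+K$. We may replace $\hat z^0$ by $0$.

\emph{Step 1: frozen coefficients.} By \eqref{eq:rec}, $p_k=\theta^2p_{k-1}+h(4\log(f_1/f_2)+o(1))$ in $C^4$. Hence $\rho p_k$ and $p_{k+1}-p_k$ are $O(h)$. Choose $x_0$ with $\nabla\log(f_1/f_2)(x_0)\ne0$. Put $H=H_{\varphi_{k_0}}(x_0)$ and $\sigma=H^{-1/2}\nabla p_{k_0}(x_0)$. As $\theta^{2k_0}\ge e^{-3}$, we have
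\begin{equation}\label{eq:speed}
c\,/(A'\lge^{1/2})\le|\sigma|\le1,
\end{equation}
with $c$ depending only on $f_1,f_2$. We use the coordinates
\[
x=x_0+hH^{-1/2}X,\qquad y=T_{\varphi_{k_0}}(x_0+hH^{-1/2}Y).
\]
Consider two orbits within $\epsilon^2$ of $\hat z$, and let $0\le l<K$. We apply Lemma~\ref{lem:kernel} and Taylor's formula. On the ball of radius $3K^3$, the kernels of $P_{k_0+l}$ and $Q_{k_0+l}$ are within $ChK^6$, in total variation, of those of the system
\begin{equation}\label{eq:frozen}
\begin{aligned}
a_{l+1}(X)&=-\theta a_l(X)+\omega\,(g_I*b_l)\big(X-(l+\tfrac12)\sigma\big),\\
b_{l+1}(Y)&=-\theta b_l(Y)+\omega\,(g_I*a_{l+1})\big(Y+(l+1)\sigma\big).
\end{aligned}
\end{equation}
On the whole torus, they give probability at most $Ce^{-ct^2}$ to jumps longer than $CK+t$ in these coordinates.

\emph{Step 2: an unstable wave.} For $\xi\in\IR^d$, let $\vartheta=\xi\cdot\sigma/2$ and $\varsigma=e^{-|\xi|^2/2}$. The waves $a_l=\hat a_le^{\mathrm i(\xi\cdot X-l\vartheta)}$ and $b_l=\hat b_le^{\mathrm i(\xi\cdot Y+(l+1)\vartheta)}$ solve \eqref{eq:frozen} when
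\[
\hat a_{l+1}=e^{\mathrm i\vartheta}(-\theta\hat a_l+\omega\varsigma\hat b_l),\qquad\hat b_{l+1}=e^{-\mathrm i\vartheta}(-\theta\hat b_l+\omega\varsigma\hat a_{l+1}).
\]
The matrix of this recursion has determinant $\theta^2$ and trace $\omega^2\varsigma^2-2\theta\cos\vartheta$. For $\xi=2\pi\sigma/|\sigma|^2$, the trace is $2\theta+\omega^2e^{-4\pi^2/|\sigma|^2}$. Using \eqref{eq:speed}, we fix $A'$ so small that $e^{-4\pi^2/|\sigma|^2}\ge\epsilon^\iota$.

Let $\Gamma$ be the supremum over $\xi$ of the spectral radius. As $1-\theta=o(\epsilon^\iota)$, we get $1+\epsilon^\iota\le\Gamma\le7$. The spectral radius is at most $\theta+C\varsigma$, so $\Gamma$ is attained at some $\xi_*$ with $|\xi_*|\le C\lge^{1/2}$.

The propagator of \eqref{eq:frozen} between steps $l'\le l\le K$ has norm at most $K^{2d+1}\Gamma^{l-l'}$ on $L^\infty$. Indeed, it is $(-\theta)^{l-l'}I$ plus a convolution. The kernel of this convolution is a combination, of total weight at most $7^K$, of Gaussians with variances in $[1,2K]$ and means $O(K^2)$. Its Fourier transform is bounded both by $CK\Gamma^{l-l'}$ and by $7^Ke^{-|\xi|^2/2}$, so its $L^2$ norm is at most $CK^{1+d/4}\Gamma^{l-l'}$. Its $L^1$ norm outside a ball of radius $CK^2$ is at most $1$. The Cauchy--Schwarz inequality on that ball gives the claim.

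\emph{Step 3: the perturbed orbit.} Let $l_*$ be the first $l$ with $\epsilon^N\Gamma^l\ge\epsilon^3$. Then $l_*\le K$ for $\epsilon$ small. Take a dominant eigenvector at $\xi_*$. Scale it so that the larger component of the corresponding wave equals $\epsilon^N\Gamma^{l_*}$ at the origin at step $l_*$. Let $(a_0,b_0)$ be the real part of this wave at step $0$, multiplied by a Lipschitz cutoff that equals $1$ up to radius $K^3/2$ and $0$ beyond radius $K^3$. Sampling on the grid changes these functions by $O(h\lge^{1/2}\epsilon^N)$.

Define $\check z$ by following $\hat z$, adding $(a_0,-b_0)$ at step $k_0$, and making the same errors as $\hat z$ afterwards. It is an $O(\epsilon^N)$-orbit. The difference $(a_l,b_l)$ of the two orbits at step $k_0+l$ solves \eqref{eq:lin} exactly.

We show by induction on $l\le l_*$ that $\norm{(a_l,b_l)}_\infty\le2K^{2d+1}\epsilon^N\Gamma^l$. This bound is $o(\epsilon^2)$, so Step 1 applies to the next iteration. Expanding \eqref{eq:lin} writes the solution as a combination, of total weight at most $7^K$, of expectations of the initial data along chains of at most $2K$ jumps. Outside the ball of radius $2K^3$, it is thus at most $CK7^Ke^{-cK^4}\epsilon^N\le h\epsilon^N$. Its restriction to the ball of radius $3K^3$, extended by zero, therefore solves \eqref{eq:frozen} up to errors $O(hK^{2d+7}\epsilon^N\Gamma^l)$. By Duhamel's formula, it differs from the exact solution of \eqref{eq:frozen} by
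\[
O(hK^{4d+9})\,\epsilon^N\Gamma^l=o(\epsilon^N\Gamma^l).
\]
This closes the induction.

The same tail bound shows that the cutoff has a negligible effect at the origin. At step $l_*$, one component of the difference is thus at least $(1-o(1))\epsilon^3$ at the origin, and at most $h\epsilon^N$ far from it. So $\hat z$ and $\check z$ are at distance at least $\epsilon^3/2$, and one of them is at distance at least $\epsilon^3/4$ from $z$. Since $N$ is arbitrary, the constant in $O(\epsilon^N)$ is immaterial.
\end{proof}

\subsection{Cost of the Lyapunov safeguard}
We now let the parameter in \eqref{eq:sor} take any value in $[0,2]$ at each half-step. It may depend on the past, and even on the coordinate. Let $\mathfrak m_k$ be the largest total mass of the plans met up to step $k$, half-steps included.

\begin{theorem}\label{thm:safe}
There is $c>0$ such that, for $\epsilon$ small and any cold start with $\mathfrak m_0\ge1/2$,
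\[
\no{z^k-z^*}\le c\quad\Longrightarrow\quad(k+1)\,\epsilon\log(1+\mathfrak m_k)\ge c .
\]
\end{theorem}
\begin{proof}
Let $\varrho=(\alpha-S_1(\beta))/\epsilon$. The mass of $\gamma(\alpha,\beta)$ is $\int e^\varrho d\mu_1$, and the update lowers $\alpha$ by at most $2\epsilon\varrho_+\le2\epsilon\log(1+e^\varrho)$. The same holds for $\beta$. By Jensen's inequality,
\begin{equation}\label{eq:down}
\int(\alpha^k-\alpha^0)_-\,d\mu_1+\int(\beta^k-\beta^0)_-\,d\mu_2\le4k\epsilon\log(1+\mathfrak m_k).
\end{equation}
Theorem~\ref{thm:main} with $\omega=1$ gives $\alpha^*(x)+\beta^*(y)=u_\infty(x)+u_\infty^\cost(y)+O(h)$. There is no additive constant here, because $\gamma^*$ and $\gamma(u_\infty,u_\infty^\cost)$ both have mass of order one. Now $\min u_\infty+\min u^\cost_\infty=-\osc u_\infty$, which is negative since $f_1\ne f_2$. So there are fixed balls $B_1,B_2$ such that $\alpha^*(x)+\beta^*(y)\le-\frac12\osc u_\infty$ on $B_1\times B_2$.

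The function $\epsilon\log(d\gamma(z^k)/d\gamma^*)$ has oscillation $\no{z^k-z^*}$ and infimum at most $\epsilon\log\mathfrak m_k$. Also $\alpha^0+\beta^0\ge-C\epsilon$. On $B_1\times B_2$ we thus have
\[
(\alpha^k-\alpha^0)(x)+(\beta^k-\beta^0)(y)\le-\tfrac12\osc u_\infty+\no{z^k-z^*}+\epsilon\log\mathfrak m_k+C\epsilon .
\]
We integrate over $B_1\times B_2$ and compare with \eqref{eq:down}.
\end{proof}

\begin{corollary}
If the Lyapunov function $\KL(\gamma^*,\gamma)$ of \cite{tcdp} never exceeds its initial value, then reaching accuracy $c$ takes at least $c'/(\epsilon\log(\mathfrak m_0/\epsilon))-1$ iterations. For the safeguarded algorithm of \cite{tcdp} on a grid with $n$ polynomial in $1/\epsilon$, this is of order $1/(\epsilon\lge)$, whatever its target parameter.
\end{corollary}
\begin{proof}
If $\gamma$ has mass $\mathfrak m$, then $\KL(\gamma^*,\gamma)=\int\log(d\gamma^*/d\gamma)\,d\gamma^*-1+\mathfrak m\ge\mathfrak m-1-\log\mathfrak m$. The initial value is at most $C/\epsilon+\mathfrak m_0$. Hence $\mathfrak m_k\le C(1/\epsilon+\mathfrak m_0)$. The matrix $\gamma^0=e^{-\cost/\epsilon}$ satisfies $1\le\mathfrak m_0\le n^{2d}$.
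\end{proof}

Conversely, Theorems~\ref{thm:main} and~\ref{thm:safe} show that the fast trajectory passes through plans of mass at least $e^{c/(2-\omega)}-1$. The Lyapunov function thus becomes very large while the potentials follow a smooth convergent flow. The algorithm should therefore be run in the log domain.

\section{Conclusion and perspectives}
For smooth transport problems on the torus, a fixed overrelaxation parameter reduces the number of SK iterations from $1/\epsilon$ to $\sqrt{\lge/\epsilon}$, with no warm start and no extra cost per iteration. The largest stable parameter is set by a resonance in the transient phase, and is smaller than the one predicted by the local analysis. The gain is lost, up to a logarithm, if the dual objective is required to improve at every step.

Several questions remain. Theorem~\ref{thm:res} proves a loss of stability and does not prove divergence: the resonance may saturate, and the iterates may converge in spite of it. The exact constant in the threshold is unknown, and our constants depend on high derivatives of the densities. The proof uses the flow \eqref{eq:flow} only through its smoothness and exponential convergence. We therefore expect an extension to the other costs and manifolds of \cite{ksw,berman}, whereas boundaries and discontinuous transport maps will need new arguments.

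\end{document}
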